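# Most Rewards Need Quadratically Fewer Preference Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from trajectory preferences, regret $T^{1-\beta}$ is known to cost $T^{2\beta}$ queries. This rate is optimal for the worst reward, and it is also the rate known in the Bayesian setting. We ask how many queries are needed when the MDP is fixed and the reward is typical. For linear rewards and priors with bounded density, we determine the optimal dependence on $T$. Bayesian regret $R$ together with worst-case regret $W$, where $\sqrt T\le R\le W$, costs
$$\tilde\Theta\big(T/R+T^3/W^4\big)$$
queries on average. Thus Bayesian regret $T^{1-\beta}$ costs $T^\beta$ queries, and worst-case regret $T^{1-\beta}$ costs $T^{\max\{\beta,\,4\beta-1\}}$. One algorithm attains these rates. It knows neither the prior nor the transitions, needs no gap condition, and runs in polynomial time in linear MDPs with finitely many actions. It can guarantee $\tilde O(\sqrt T)$ regret for every reward while making $\tilde O(\sqrt T)$ queries for almost every reward. In contrast, preference-based Thompson sampling needs $\tilde\Omega(T^{2\beta})$ queries on a two-dimensional instance, whatever query rule it uses.

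## 1 Introduction

An agent that learns from human comparisons pays both for poor behavior and for the questions it asks. Wu and Sun (2024) study the two costs together. For $\beta\le1/2$, their algorithm PR-LSVI has regret $\tilde O(T^{1-\beta})$ and makes $\tilde O(T^{2\beta})$ queries in linear MDPs. They state the same exponents for the *Bayesian* regret and query complexity of their Thompson sampling algorithm PbTS. At regret $\sqrt T$, both bounds allow a query in every round.

The evidence that these rates are optimal is a lower bound of Sekhari et al. (2023). Its hard instance has two nearly tied actions, with a gap chosen as a function of $T$. It therefore says little about a fixed environment with a fixed prior.

We ask: *in a fixed MDP, how many queries does a typical reward need, and how many more does it take to remain safe on the atypical ones?* The answer comes from convexity. The optimal value is a convex Lipschitz function of the reward parameter, so its total curvature is bounded. Estimation error is costly only where that curvature concentrates. Our contributions are as follows.

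1. We give a reduction to RL with known rewards that has worst-case regret $\tilde O(W)$, Bayesian regret $\tilde O(R)$, and Bayesian query complexity $\tilde O(T/R+T^3/W^4)$. The guarantee holds simultaneously for all priors with bounded density. With $R=W$, it also retains the minimax tradeoff in $T$ on every reward.

2. We show that both terms are necessary, on one MDP and one prior that do not depend on $T$. The tradeoff has a phase transition at worst-case regret $T^{2/3}$. For larger regret, our query bound is optimal in *every* MDP where the policy matters.

3. We show that no query rule gives PbTS this improvement. On an instance where $\tilde O(\sqrt T)$ queries suffice for $\tilde O(\sqrt T)$ Bayesian regret, PbTS needs $\tilde\Omega(T)$.

| Regret $\tilde O(T^{1-\beta})$ is required | Queries are counted | Number of queries |
|---|---|---|
| for every reward | for the worst reward | $\tilde\Theta(T^{2\beta})$ (known) |
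| for every reward | on average | $\tilde\Theta(T^{\max\{\beta,4\beta-1\}})$ |
| on average | on average | $\tilde\Theta(T^{\beta})$ |
| for every reward | for almost every reward | $\tilde O(T^{\beta})$ |

The results also suggest a design principle. Two nearly optimal policies may produce similar trajectories, and filtering such pairs cannot make them informative. To save queries, a learner should spend some regret on pairs that are far apart, and then use unlabeled episodes to check whether it has asked enough.

## 2 Comparison to prior work

**RL with preference-based feedback.** Wang et al. (2023) and Schlaginhaufen et al. (2025) reduce preference-based RL to standard RL, using order $\epsilon^{-2}$ queries for accuracy $\epsilon$. This is the exponent of Wu and Sun (2024). We lower it to $\epsilon^{-1}$ for typical rewards. We do not optimize the dependence on other parameters, and our dependence on the dimension is worse than theirs.

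**Active queries.** Sekhari et al. (2023) and Merlis et al. (2021) prove query bounds in terms of a suboptimality gap $\Delta$. For finitely many arms, averaging $\min\{\Delta^{-2},\epsilon^{-2}\}$ over a bounded density suggests the rate $\epsilon^{-1}$. In linear MDPs, however, the gap can vanish for every reward. Our lower bound also shows that the suggested rate is false in general below worst-case regret $T^{2/3}$.

**Fast rates for typical parameters.** The closest statistical result is by Komiyama et al. (2021), who obtain Bayesian simple regret $\Theta(1/n)$ for finitely many Bernoulli arms under a continuous prior. Rusmevichientong and Tsitsiklis (2010) show that forced exploration gives $\sqrt T$ regret on strongly convex action sets. Bolte et al. (2011) use Alexandrov's theorem to obtain quadratic growth for generic linear objectives. We need a finite-scale statement for an arbitrary convex set, and a way to exploit it when that set is unknown. The exponent $4\beta-1$ appears to be new even for bandits.

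**Techniques.** The confidence polytope with $2d$ vertices comes from Dani et al. (2008), and determinant doubling from Abbasi-Yadkori et al. (2011). Abeille and Lazaric (2017) analyze perturbed rewards through the optimal value function. Schlaginhaufen et al. (2025) explore with perturbations centered at zero. Lattimore and Szepesvári (2017) show that optimism and Thompson sampling can neglect informative suboptimal actions. Banerjee et al. (2022) relate regret to information on curved action sets, and Lemma B.2 uses a similar two-point argument.

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\Theta_B=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. We assume $B\ge1$ and $T\ge2$.

The environment is an episodic MDP with horizon $H$, a fixed initial state, and unknown transitions. A known feature map gives each trajectory the vector $\phi(\tau)=\sum_h\phi(s_h,a_h)$, with $\|\phi(s,a)\|\le1$ and $\|\phi(\tau)\|\le1$. The reward of $\tau$ is $\langle\phi(\tau),\theta^\star\rangle$ for an unknown $\theta^\star\in\Theta_B$.

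In round $t$, the learner runs policies $\pi_t^0,\pi_t^1$, observes trajectories $\tau_t^0,\tau_t^1$, and chooses $Z_t\in\{0,1\}$. Let $z_t=\phi(\tau_t^1)-\phi(\tau_t^0)$. If $Z_t=1$, it receives a label $o_t\sim\mathrm{Bernoulli}(\Phi(\langle z_t,\theta^\star\rangle))$.

**Assumption 3.1.** The link $\Phi$ is known and differentiable, with $\Phi'\ge1/\kappa$ on $[-2B,2B]$.

The Bradley–Terry–Luce (BTL) link $\Phi(y)=1/(1+e^{-y})$ is the standard example.

Let $x(\pi)=\mathbb E_\pi\phi(\tau)$, and let $K$ be the closed convex hull of these vectors. We assume that $K$ is not a single point. The optimal value and the loss are
$$V(\theta)=\max_{x\in K}\langle x,\theta\rangle,\qquad L_\theta(x)=V(\theta)-\langle x,\theta\rangle .$$
The two costs are
$$\mathrm{Regret}_T=\sum_{t\le T}\big(L_{\theta^\star}(x(\pi_t^0))+L_{\theta^\star}(x(\pi_t^1))\big),\qquad \mathrm{Queries}_T=\sum_{t\le T}Z_t .$$
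The width of $K$ in direction $v$ is $w(v)=V(v)+V(-v)$. This is a seminorm on $\mathbb R^d$ and a norm on $E=\mathrm{span}(K-K)$. Hence
$$w_0=\min\{w(v):v\in E,\ \|v\|=1\}$$
is positive in every MDP. The learner does not know $E$ or $w_0$.

**Assumption 3.2 (Base learner).** For each known $v\in\mathbb R^d$, there is an algorithm $\mathsf{RL}(v)$ whose policies $\pi_1,\pi_2,\dots$ satisfy, with probability at least $1-p$,
$$\sum_{j\le m}L_v(x(\pi_j))\le\Lambda\|v\|\sqrt m\quad\text{for all }m\le T.$$
Here $p=1/(4dT^4)$ and $\Lambda$ is known.

**Example 3.3 (Linear MDPs).** In a linear MDP with rewards in $[0,1]$, LSVI-UCB has regret $O(d^{3/2}H^2\sqrt m\log(dHm/p))$ over $m$ episodes with probability $1-p$ (Jin et al., 2020, Theorem 3.1). It runs in polynomial time for finitely many actions. Append a constant feature, use the reward $(1+\langle\phi,v\rangle/\|v\|)/2$, and restart at powers of two. This gives $\Lambda=d^{3/2}H^2$ up to logarithmic factors.

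**Bayesian RL.** For a prior $\rho$ on $\theta^\star$, the expectations of the two costs are $\mathrm{BayesRegret}_T$ and $\mathrm{BayesQueries}_T$. The transitions remain fixed. We call $\rho$ *$D$-bounded* if its density relative to the uniform distribution on $\Theta_B$ is at most $D$. In the upper bounds, $\tilde O$ hides only polynomial factors in $d,B,\kappa,\Lambda,\log T$.

## 4 A prior-free algorithm for linear rewards

### 4.1 Algorithm

Set
$$\iota=\log(8dT^4),\qquad\gamma=\kappa\sqrt{d\iota}+4B,\qquad b=\gamma\sqrt d,\qquad\Gamma=4db(\Lambda+\sqrt\iota).$$
Let $\Psi$ be an antiderivative of $\Phi$. From the data collected so far, define
$$\Sigma=4I+\sum_sZ_sz_sz_s^\top,\qquad \hat\theta\in\arg\min_{\theta\in\Theta_B}\sum_sZ_s\big(\Psi(\langle z_s,\theta\rangle)-o_s\langle z_s,\theta\rangle\big).\tag{1}$$
This is a convex program. For the BTL link it is maximum likelihood estimation.

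The only subroutine is $\mathsf{Probe}(\mu;v_1,\dots,v_d)$. It starts $2d$ fresh learners $\mathsf{RL}(\mu\pm v_i)$ and proceeds in *blocks* of $d$ rounds. In the $i$-th round of a block, $\mathsf{RL}(\mu+v_i)$ supplies $\pi_t^1$ and $\mathsf{RL}(\mu-v_i)$ supplies $\pi_t^0$. The round contributes $\langle z_t,v_i\rangle$ to a *score*. We write $S_m$ for the score after $m$ blocks. Computing it needs no labels.

---
**Algorithm 1: Ask-and-Watch**

**Input:** targets $\sqrt T\le R\le W\le T$. Set $\epsilon=W/T$ and $n=n_0=\lfloor T/R\rfloor$.

Repeat the following until $T$ rounds have elapsed.

1. Compute (1). Freeze $\hat\theta$, $\bar\Sigma=\Sigma$, and $u_i=b\,\bar\Sigma^{-1/2}e_i$ for this iteration.
2. If $n\le W$, set $\mu=0$ and call the iteration *wide*. Otherwise set $\mu=\hat\theta$ and call it *narrow*.
3. **Ask.** Run $\mathsf{Probe}(\mu;2u_1,\dots,2u_d)$ and query every round. Stop at the end of a block if $n$ blocks are complete, or if $\sum\|z_t\|^2_{\bar\Sigma^{-1}}\ge1$ over this probe. If fewer than $n$ blocks were run, return to Step 1.
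4. **Watch.** Run $\mathsf{Probe}(\hat\theta;u_1,\dots,u_d)$ without queries until $S_m>3\Gamma\epsilon m+2\Gamma\sqrt m$. Then double $n$.

---

Wide iterations compare policies trained on opposite rewards. These comparisons are informative but may cost constant regret each, so we allow only about $W$ of them. Narrow iterations compare policies trained on nearby rewards and protect the worst case.

The score resembles the disagreement statistic of Wu and Sun (2024), which evaluates a pair of trajectories under two independent reward models. We instead use the two models that *generated* the pair, and we keep the sign. The score then bounds the regret from above, and it is itself bounded by the local curvature of $V$ (Lemma A.5).

### 4.2 Analysis

The proof of the following theorem is in Appendix A.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, Algorithm 1 has the following guarantees.

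(i) For every $\theta^\star\in\Theta_B$, with probability at least $1-T^{-2}$,
$$\mathrm{Regret}_T=\tilde O(W),\qquad\mathrm{Queries}_T=\tilde O\big(T/R+T^2/W^2\big).$$

(ii) For every $D$-bounded prior, with $M=Dd^{5/2}/(Bw_0)$,
$$\mathrm{BayesRegret}_T=\tilde O\big((1+M)R\big),\qquad \mathrm{BayesQueries}_T=\tilde O\Big((1+M)\Big(\frac TR+\frac{T^3}{W^4}\Big)\Big).$$

(iii) For Lebesgue-almost every $\theta^\star\in\Theta_B$, there is a finite $M_\star$, independent of $T$, with the following property. If $W^2\ge34d\Gamma M_\star T$, then with probability at least $1-T^{-2}$,
$$\mathrm{Queries}_T=\tilde O\big((1+M_\star)T/R\big).$$

Taking $R=W=T^{1-\beta}$ gives the upper bounds in the first two rows of the table. Taking $R=T^{1-\beta}$ and $W=T$ gives the third. For the fourth, take $R=W=\min\{T,T^{1-\beta}\sqrt{\Gamma\log T}\}$, so that the condition in (iii) holds for all large $T$.

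Intermediate choices are also useful. For example, $\tilde O(\sqrt T)$ Bayesian regret and $\tilde O(\sqrt T)$ Bayesian queries are compatible with worst-case regret $\tilde O(T^{5/8})$. Theorem 5.1 shows that $5/8$ is the smallest such exponent.

**Running time.** Each round advances two base learners and updates $\Sigma$. The whole run solves $O(d\log T)$ convex programs. With Example 3.3, the running time is polynomial.

## 5 Lower bounds

All results in this section use the BTL link and allow the learner to know the MDP and the prior. Write $\mathcal R(\theta)=\mathbb E_\theta\mathrm{Regret}_T$. The proofs are in Appendix B.

### 5.1 Arbitrary algorithms

Let $\rho_\circ$ be uniform on the annulus $\{\theta\in\mathbb R^2:1/2\le\|\theta\|\le1\}$. It is $4/3$-bounded for $B=1$.

**Theorem 5.1.** There are an absolute constant $c>0$ and an MDP with $H=B=1$, $d=2$, and $w_0\ge1$ in which every algorithm satisfies the following under $\rho_\circ$.

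(a) If $\mathrm{BayesRegret}_T\le R\le T/256$, then $\mathrm{BayesQueries}_T\ge cT/R$.

(b) If $\mathcal R(\theta)\le W$ on the annulus and $\sqrt T\le W\le T/256$, then $\mathrm{BayesQueries}_T\ge cT^3/(W^4\log^2T)$.

For intuition about (b), let the actions form a regular polygon with side length $\alpha$. A fraction $\epsilon/\alpha^2$ of rewards make two adjacent vertices differ in value by about $\epsilon$. Comparing those vertices takes $\epsilon^{-2}$ queries. Comparing distant vertices takes fewer, but costs about $\alpha^2/\epsilon^2$ regret. This is unaffordable once $\alpha^2$ is a large multiple of $W\epsilon^2$, which forces $1/(W\epsilon^3)=T^3/W^4$ queries on average. The proof uses an infinite action set with polygonal pieces at all scales, so that one MDP serves every $T$.

When $W\ge T^{2/3}$, no special construction is needed.

**Theorem 5.2.** Fix any MDP as in Section 3 and the uniform prior on $\Theta_B$. There is $c>0$, independent of $T$ and $W$, such that
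$$\sup_{\theta\in\Theta_B}\mathcal R(\theta)\le W\le cT\quad\Longrightarrow\quad\mathrm{BayesQueries}_T\ge cT/W.$$

The dependence of Theorem 4.1(ii) on $w_0$ and $D$ cannot be dropped. If the MDP may shrink with $T$, or if the density is unbounded, the exponent $2\beta$ returns (Appendix B.5).

### 5.2 Thompson sampling

With known transitions, PbTS draws $\theta_t$ from the posterior, takes $\pi_t^0$ optimal for $\theta_t$, and sets $\pi_t^1=\pi_{t-1}^0$. We allow it *any* query rule based on the history, its samples, the current trajectories, and private randomness.

**Theorem 5.3.** Let $H=B=1$, let the action features form the unit circle, and use the prior $\rho_\circ$. There is an absolute $c>0$ such that, for PbTS with any query rule,
$$\mathrm{BayesRegret}_T\le R\le cT\quad\Longrightarrow\quad\mathrm{BayesQueries}_T\ge\frac{cT^2}{R^2\log^2T}.$$

On this instance Algorithm 1 with $W=T$ uses $\tilde O(T/R)$ queries, so the separation is quadratic.

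## 6 Conclusion

For linear rewards in a fixed MDP, almost every reward needs at most the square root of the minimax number of queries, up to logarithmic factors and a constant that depends on the instance. The same saving holds on average until worst-case regret below $T^{2/3}$ is demanded. Past that point, the term $T^3/W^4$ is unavoidable in general. The optimal dependence on the dimension and the extension to nonlinear rewards remain open.

## A Proof of Theorem 4.1

### A.1 Notations

We measure the curvature of $V$ by
$$G_\theta(v)=V(\theta+v)+V(\theta-v)-2V(\theta),\qquad\omega_\theta(\delta)=\sup_{w(v)\le\delta}G_\theta(v).$$
The function $G_\theta$ is convex and even, and it vanishes at zero. Subadditivity of $V$ gives $0\le G_\theta(v)\le w(v)=G_0(v)$. Both $G_\theta(v)$ and $w(v)$ depend on $v$ only through its projection onto $E$.

Let $N$ be the largest value of $n$ used by the algorithm, and put
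$$J=(d+1)\log_2(1+T)+2,\qquad C_n(\theta)=2d\,\omega_\theta(5\Gamma/\sqrt n).$$

### A.2 Supporting lemmas

**Lemma A.1 (Changing the center).** For $x\in K$ and all $\theta,\mu,v$,
$$L_\theta(x)\le2L_\mu(x)+G_\mu(\theta-\mu),\tag{2}$$
$$G_\mu(v)\le G_\theta(\mu-\theta+v)+G_\theta(\mu-\theta-v).\tag{3}$$

*Proof.* The right side of (2) equals $L_\theta(x)+L_{2\mu-\theta}(x)$, and losses are nonnegative.

For (3), let $x^\star$ be optimal for $\theta$, and put $f(y)=L_{\theta+y}(x^\star)\ge0$. Then $f(y)+f(-y)=G_\theta(y)$, so $f\le G_\theta$. With $y=\mu-\theta$, we have $G_\mu(v)=f(y+v)+f(y-v)-2f(y)$, which gives (3). ∎

**Lemma A.2 (Curvature is small on average).** For a $D$-bounded prior, $\mathbb E_{\theta\sim\rho}\,\omega_\theta(\delta)\le M\delta^2$ for all $\delta>0$. Moreover, $\sup_{\delta>0}\omega_\theta(\delta)/\delta^2<\infty$ for almost every $\theta$.

*Proof.* Fix $v\ne0$ and $\theta_0\perp v$. The convex function $f(t)=V(\theta_0+tv)$ has limiting slopes $V(v)$ and $-V(-v)$. Hence
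$$\int_{\mathbb R}G_{\theta_0+tv}(v)\,dt=\int_{\mathbb R}\big(f(t+1)-2f(t)+f(t-1)\big)\,dt=w(v).$$
Integrate over $\theta_0\in\Theta_B\cap v^\perp$, noting that length along each line is $\|v\|\,dt$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. Therefore
$$\mathbb E_\rho\, G_\theta(v)\le\frac{D\sqrt d}{B}\,\|v\|\,w(v).\tag{4}$$

Next we handle the supremum. Auerbach's lemma gives a basis $y_1,\dots,y_k$ of the normed space $(E,w)$ with $w(y_j)=1$, such that $v=\sum_ja_jy_j$ implies $|a_j|\le w(v)$. If $v\in E$ and $w(v)\le\delta$, convexity and evenness give
$$G_\theta(v)\le\frac1k\sum_jG_\theta(ka_jy_j)\le\frac1k\sum_jG_\theta(d\delta y_j).$$
The right side does not depend on $v$. Applying (4) with $\|y_j\|\le1/w_0$ proves the first claim.

Alexandrov's theorem states that a convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point. At such a point, $G_\theta(v)/\|v\|^2$ is bounded near zero. It is bounded elsewhere because $G_\theta(v)\le2\|v\|$. Since $\|v\|\le w(v)/w_0$ on $E$, the second claim follows. ∎

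### A.3 Statistical upper bounds

**Lemma A.3.** For any algorithm and any $\theta^\star\in\Theta_B$, with probability at least $1-p$, the estimator (1) satisfies $\|\hat\theta-\theta^\star\|_\Sigma\le\gamma$ at all times.

*Proof.* Let $\xi=\sum_sZ_s(o_s-\Phi(\langle z_s,\theta^\star\rangle))z_s$. The scalar noise is conditionally $1/2$-sub-Gaussian. The self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1) gives, with probability $1-p$ at all times,
$$\|\xi\|_{\Sigma^{-1}}^2\le\tfrac12\log\big(\sqrt{\det(\Sigma/4)}/p\big)\le d\iota .$$
Here we used $\det(\Sigma/4)\le(1+T)^d$. Put $\Delta=\hat\theta-\theta^\star$. First-order optimality and Assumption 3.1 give $\sum_sZ_s\langle z_s,\Delta\rangle^2\le\kappa\langle\xi,\Delta\rangle$. Thus
$$\|\Delta\|_\Sigma^2\le16B^2+\kappa\sqrt{d\iota}\,\|\Delta\|_\Sigma,$$
which implies the claim. ∎

For a probe, let $\bar S_m$ be the score with $z_t$ replaced by $x(\pi_t^1)-x(\pi_t^0)$. Let $E_m$ be the total regret of its $2d$ learners after $m$ blocks, each measured under its own reward.

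**Lemma A.4 (Good event).** With probability at least $1-T^{-2}$, the following hold.

1. In every iteration, $\theta^\star-\hat\theta\in\mathrm{conv}\{\pm u_i\}$.
2. In every probe, after any number $m$ of complete blocks, $E_m\le\Gamma\sqrt m$ and $|S_m-\bar S_m|\le\Gamma\sqrt m$.

*Proof.* Lemma A.3 gives $\|\bar\Sigma^{1/2}(\theta^\star-\hat\theta)\|_1\le\gamma\sqrt d=b$, which is the first claim.

Since $\bar\Sigma\succeq4I$, we have $\|u_i\|\le b/2$. Every probe therefore has $\|v_i\|\le b$ and $\|\mu\pm v_i\|\le2b$. Condition on the history at the start of a probe. Assumption 3.2 gives $E_m\le4db\Lambda\sqrt m$ for all $m$, except with probability $2dp$.

Each score increment lies in $[-2b,2b]$. By the Azuma–Hoeffding inequality, $|S_m-\bar S_m|>\Gamma\sqrt m$ has probability at most $2\exp(-\Gamma^2/(8db^2))\le p$. There are at most $T$ probes, so the total failure probability is at most $p(1+2dT+T^2)\le T^{-2}$. ∎

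We work on this event from now on. A round has regret at most $4B$, so the complement contributes $O(B)$ to either expected cost.

### A.4 Properties of the score

**Lemma A.5.** After $m$ blocks of $\mathsf{Probe}(\mu;v_1,\dots,v_d)$,
$$m\sum_iG_\mu(v_i)-2\Gamma\sqrt m\ \le\ S_m\ \le\ m\sum_iG_\mu(2v_i)+2\Gamma\sqrt m.\tag{5}$$
If $\theta^\star-\mu\in\mathrm{conv}\{\pm v_i\}$, then the regret in these blocks is at most
$$2d\,(S_m+2\Gamma\sqrt m).\tag{6}$$

*Proof.* Fix a block. Let $x_i^\pm\in K$ be the expected features of the policies supplied by $\mathsf{RL}(\mu\pm v_i)$, and put
$$s_i=\langle x_i^+-x_i^-,v_i\rangle,\qquad r_i=L_{\mu+v_i}(x_i^+)+L_{\mu-v_i}(x_i^-).$$
Summed over $i$ and over blocks, these give $\bar S_m$ and $E_m$. Expanding the definitions yields
$$s_i+r_i=G_\mu(v_i)+L_\mu(x_i^+)+L_\mu(x_i^-).\tag{7}$$
Dropping the two losses and applying Lemma A.4 proves the left side of (5).

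Next, $V(\mu\pm2v_i)\ge\langle x_i^\pm,\mu\pm v_i\rangle\pm\langle x_i^\pm,v_i\rangle$. Adding these two inequalities gives
$$G_\mu(2v_i)\ge G_\mu(v_i)-r_i+s_i\ge s_i-r_i,$$
which proves the right side of (5).

Finally, convexity gives $G_\mu(\theta^\star-\mu)\le\max_iG_\mu(v_i)$. By (2) and (7), the regret of the block is at most
$$2\sum_i\big(L_\mu(x_i^+)+L_\mu(x_i^-)\big)+2d\max_iG_\mu(v_i)\le2d\sum_i(s_i+r_i).$$
Summing over blocks and applying Lemma A.4 proves (6). ∎

**Lemma A.6.** There are at most $J$ iterations. In every Ask step, $S_m\le\Gamma\sqrt m$.

*Proof.* We have $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. So an Ask step that stops before block $n$ at least doubles $\det\Sigma$, and this happens at most $d\log_2(1+T)$ times. At most $1+\log_2T$ Ask steps reach block $n$, because $n$ doubles between them. At most one is interrupted by the horizon.

Each $\|z_t\|_{\bar\Sigma^{-1}}\le1$, so the sum of squares within an Ask step is at most $1+d\le2d$. By Cauchy–Schwarz,
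$$S_m\le2b\sum_t\|z_t\|_{\bar\Sigma^{-1}}\le2b\sqrt{dm\cdot2d}\le\Gamma\sqrt m.\qquad∎$$

**Lemma A.7.** Whenever a Watch step starts,
$$\sum_iG_{\hat\theta}(2u_i)\le3\Gamma/\sqrt n.$$
In a wide iteration, this sum is also at most $C_n(\theta^\star)$. Consequently, the Watch step lasts until the horizon if $n\ge\epsilon^{-2}$, or if it is wide and $C_n(\theta^\star)\le3\Gamma\epsilon$.

*Proof.* The preceding Ask step ran $n$ blocks. By (5) and Lemma A.6, $\sum_iG_\mu(2u_i)\le3\Gamma/\sqrt n$. This proves the first claim when $\mu=\hat\theta$. It also does so when $\mu=0$, because $G_{\hat\theta}\le G_0$.

When $\mu=0$, the same inequality gives $w(2u_i)\le3\Gamma/\sqrt n$. By Lemma A.4, $w(\hat\theta-\theta^\star)\le\max_iw(u_i)$. Hence $w(\hat\theta-\theta^\star\pm2u_i)\le5\Gamma/\sqrt n$, and (3) gives the second claim.

Under either condition of the last claim, $\sum_iG_{\hat\theta}(2u_i)\le3\Gamma\epsilon$. By the right side of (5), the score never exceeds the threshold. ∎

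### A.5 Bounding number of queries

All queries occur in Ask steps, so $\mathrm{Queries}_T\le dJN$. Lemma A.7 gives $N\le\max\{n_0,2\epsilon^{-2}\}$, which proves the query bound in (i).

For (ii), let $\mathcal N=\{n_02^k:k\ge0,\ n_02^k\le W\}$ be the wide values of $n$. This set is nonempty because $n_0\le\sqrt T\le W$. Its largest element $\bar n$ exceeds $W/2$. Define $F_n=\{\theta:C_n(\theta)>3\Gamma\epsilon\}$. By Lemma A.2 and Markov's inequality,
$$\mathbb E_\rho C_n\le\frac{50d\Gamma^2M}{n},\qquad\rho(F_n)\le\frac{17d\Gamma M}{\epsilon n}.\tag{8}$$
For $n\in\mathcal N$, Lemma A.7 shows that $N>n$ implies $\theta^\star\in F_n$. Therefore
$$\min\{N,\bar n\}\le U:=n_0+\sum_{n\in\mathcal N}2n\,\mathbf 1\{\theta^\star\in F_n\},\qquad N\le U+\frac2{\epsilon^2}\mathbf 1\{\theta^\star\in F_{\bar n}\}.$$
By (8),
$$\mathbb E\,U=\tilde O\Big(\frac TR+\frac{MT}W\Big),\qquad\rho(F_{\bar n})=\tilde O\Big(\frac{MT}{W^2}\Big).\tag{9}$$
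Since $\epsilon^{-2}=T^2/W^2$ and $R\le W$, the query bound in (ii) follows.

For (iii), take $M_\star=\sup_\delta\omega_{\theta^\star}(\delta)/\delta^2$, which is finite almost everywhere by Lemma A.2. Then $C_n(\theta^\star)\le3\Gamma\epsilon$ for all $n\ge n_\star:=17d\Gamma M_\star/\epsilon$. The hypothesis says that $2n_\star\le W$, so the first value $n_02^k\ge n_\star$ is wide. Hence $N\le\max\{n_0,2n_\star\}$, which proves (iii).

### A.6 Bounding regret

An incomplete final block costs at most $4Bd$. We bound the complete blocks by type.

- Wide Ask steps cost at most $4BdJ\min\{N,\bar n\}$ in total.
- A narrow Ask step with $m$ blocks costs at most $6d\Gamma\sqrt m$, by (6) and Lemma A.6.
- In a Watch step, one block changes the score by at most $db\le\Gamma$. Hence $S_m\le3\Gamma\epsilon m+3\Gamma\sqrt m$, even at its last block. By (6), the step costs at most $6d\Gamma\epsilon m+10d\Gamma\sqrt m$.
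- A wide Watch step also costs at most $2dm\,C_{n_0}(\theta^\star)+8d\Gamma\sqrt m$. This follows from (5), (6), Lemma A.7, and $C_n\le C_{n_0}$.

The values of $dm$ sum to at most $T$. The first three bounds give
$$\mathrm{Regret}_T\le4BdJW+6\Gamma W+16d\Gamma J\sqrt T+4Bd,$$
which proves (i). A narrow iteration occurs only if $\theta^\star\in F_{\bar n}$, so we also have
$$\mathrm{Regret}_T\le4BdJU+2T\,C_{n_0}(\theta^\star)+6\Gamma W\,\mathbf 1\{\theta^\star\in F_{\bar n}\}+16d\Gamma J\sqrt T+4Bd.$$
Take expectations using (8) and (9). Since $T/n_0\le2R$ and $T/W\le T/R\le\sqrt T\le R$, the result is $\tilde O((1+M)R)$. This completes the proof of Theorem 4.1. ∎

## B Proofs of the lower bounds

### B.1 Supporting lemmas

Write $q(\theta)=\mathbb E_\theta\mathrm{Queries}_T$ and
$$g(\theta,\theta')=V(\theta)+V(\theta')-V(\theta+\theta').$$

**Lemma B.1 (Two points).** If $g(\theta,\theta')>0$ and $\mathcal R(\theta)+\mathcal R(\theta')\le Tg(\theta,\theta')$, then
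$$\mathbb E_\theta\sum_tZ_t\langle z_t,\theta-\theta'\rangle^2\ge4.$$

*Proof.* Every $x\in K$ has $L_\theta(x)+L_{\theta'}(x)\ge g$. So the two regrets of any transcript sum to at least $2Tg$. If $P,P'$ are the two laws of the transcript, then
$$\mathcal R(\theta)+\mathcal R(\theta')\ge2Tg\,(1-d_{\rm TV}(P,P')).$$
Thus $d_{\rm TV}(P,P')\ge1/2$, and Pinsker's inequality gives $\mathrm{KL}(P\|P')\ge1/2$.

Only the labels contribute to the chain rule for this divergence. The function $\log(1+e^y)$ has second derivative at most $1/4$, so a BTL label contributes at most $\langle z_t,\theta-\theta'\rangle^2/8$. ∎

**Lemma B.2.** Let $H=1$, and let the action features form a closed subset of the unit circle that contains its lower half. Under $\rho_\circ$, if $\mathrm{BayesRegret}_T\le R\le T/256$, then
$$\mathbb E\sum_tZ_t\|z_t\|^2\ge\frac{T}{1024R}.$$

*Proof.* Set $\delta^2=128R/T$, so that $\delta<\pi/4$. For $\theta$ in the third quadrant of the annulus, let $\theta'$ be its counterclockwise rotation by $2\delta$. Both point into the lower half-plane, so
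$$g(\theta,\theta')\ge2\|\theta\|(1-\cos\delta)\ge\delta^2/4.$$
By Markov's inequality, $\rho_\circ(\mathcal R>T\delta^2/8)\le1/16$. Rotation preserves $\rho_\circ$, so Lemma B.1 applies on a set of $\theta$ with mass at least $1/4-2/16=1/8$. Since $\|\theta-\theta'\|\le2\delta$, it gives $\mathbb E_\theta\sum_tZ_t\|z_t\|^2\ge\delta^{-2}$ on that set. ∎

### B.2 Proof of Theorem 5.1

**Construction.** For each $k\ge2$, remove $\lceil2^k/k^2\rceil$ open arcs of length $2^{1-k}$ from the upper half of the unit circle. Their total length is at most $2(\pi^2/6-1)+1<\pi$, so they can be chosen disjoint. The remaining points are the actions, each equal to its own feature vector. The set $K$ contains a half-disk, so $w_0\ge1$. Assumption 3.2 holds with $\Lambda=0$.

Part (a) follows from Lemma B.2 and $\|z_t\|\le2$. We turn to (b).

**Choosing a scale.** Let $\alpha_0=\sqrt{512W^3/T^2}$. If $\alpha_0>1/4$, then $T^3/W^4\le8192\,T/W$, and (a) with $R=W$ suffices. Otherwise choose $k\ge2$ with $\alpha=2^{-k}\in[\alpha_0,2\alpha_0)$, and set $\delta=2W/(T\alpha)$. Using $W^2\ge T$, we get
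$$\delta^2\le\frac1{128W},\qquad\delta\le\frac\alpha4,\qquad k\le\log_2T.\tag{10}$$

**Hard rewards.** Fix a removed arc of length $2\alpha$, and rotate coordinates so that its endpoints are $(\cos\alpha,\pm\sin\alpha)$. Both endpoints are actions, and every action has $x_1\le\cos\alpha$. Consider
$$\theta=(s,y)\in[\tfrac12,\tfrac34]\times[\delta,2\delta],\qquad\theta'=(s,-y).$$
Both lie in the annulus, and $g(\theta,\theta')\ge2y\sin\alpha\ge\delta\alpha=2W/T$. Lemma B.1 gives
$$\mathbb E_\theta\sum_tZ_tz_{t,2}^2\ge\frac1{4\delta^2}.\tag{11}$$

Every action also has $x_1\le1-x_2^2/2$. Using $V(\theta)\ge s\cos\alpha$ and (10),
$$L_\theta(x)\ge\tfrac12(\cos\alpha-x_1)-2\delta|x_2|\ge\frac{x_2^2-\alpha^2}4-\frac{x_2^2}8-8\delta^2\ge\frac{x_2^2}8-\alpha^2.$$
So a pair of actions $x,x'$ satisfies
$$(x_2-x_2')^2\le16\big(L_\theta(x)+L_\theta(x')\big)+32\alpha^2.$$
The left side of (11) is therefore at most $16W+32\alpha^2q(\theta)$. By (10), $16W\le1/(8\delta^2)$. It follows that
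$$q(\theta)\ge\frac1{256\alpha^2\delta^2}=\frac{T^2}{1024W^2}.$$

**Their prior mass.** Since $y/s\le4\delta\le\alpha$, each rectangle lies in the sector of its own arc. The rectangles of different arcs are therefore disjoint. There are at least $1/(\alpha k^2)$ of them, so their total area is at least
$$\frac{\delta}{4\alpha k^2}=\frac{W}{2T\alpha^2k^2}\ge\frac{T}{4096W^2k^2}.$$
Multiplying the last two bounds and dividing by the area of the annulus proves (b). ∎

### B.3 Proof of Theorem 5.2

Choose a unit vector $v$ with $\bar w=w(v)>0$, and put $a=B/10$. Fix $\theta_0\perp v$ with $\|\theta_0\|\le a\bar w/8$. Write $\theta(t)=\theta_0+tv$ and $f(t)=V(\theta(t))$.

The second derivative of $f$ is a nonnegative measure $\nu$ of total mass $\bar w\le2$, and
$$g(\theta(t),\theta(t+2\ell))=f(t)+f(t+2\ell)-2f(t+\ell)=\int(\ell-|s-t-\ell|)_+\,d\nu(s).\tag{12}$$
Since $V$ is 1-Lipschitz, $f(a)+f(-a)-2f(0)\ge a\bar w-4\|\theta_0\|\ge a\bar w/2$. By (12), $\nu([-a,a])\ge\bar w/2$.

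**A partition adapted to curvature.** Let $\eta=16W/T$, and take $c$ small enough that $\eta\le a\bar w/2$. Start at $t_0=-a$. While $t_j\le a$ and $\nu([t_j,a])\ge\bar w/4$, set
$$\ell_j=\inf\{\ell>0:\ell\,\nu([t_j,t_j+\ell])\ge\eta\},\qquad t_{j+1}=t_j+\ell_j.$$
Then $\eta/2\le\ell_j\le2a$, so the process terminates. One-sided continuity of $\nu$ gives
$$\ell_j\,\nu([t_j,t_{j+1}))\le\eta\le\ell_j\,\nu([t_j,t_{j+1}]).$$
At termination, the half-open intervals have total mass at least $\bar w/4$. Hence
$$\sum_j\frac1{\ell_j}\ge\frac{\bar w}{4\eta}.\tag{13}$$

**Queries on one interval.** One closed half of $[t_j,t_{j+1}]$ has mass at least $\eta/(2\ell_j)$. Suppose it is the right half; the other case follows by reflection. For $t$ in the leftmost quarter of the interval, the kernel in (12) with $\ell=\ell_j$ is at least $\ell_j/4$ on that half. Thus
$$g(\theta(t),\theta(t+2\ell_j))\ge\eta/8=2W/T.$$
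Both parameters have norm at most $7a+\|\theta_0\|<B$. Lemma B.1 and $\|z_s\|\le2$ now give $q(\theta(t))\ge1/(4\ell_j^2)$.

The $j$-th interval therefore contributes at least $1/(16\ell_j)$ to $\int q(\theta(t))\,dt$. By (13), this integral is at least $\bar wT/(1024W)$. Integrating over $\theta_0$ proves the theorem. ∎

### B.4 Proof of Theorem 5.3

Let $\hat\theta_t$ and $\Sigma_{t-1}$ be the quantities (1) before round $t$. A query rule depends on $\theta^\star$ only through observed labels, so it does not alter the posterior formula. Given the past, $\theta_t$ and $\theta^\star$ have the same law. By Lemma A.3 and a union bound, with probability at least $1-(T+1)p$,
$$\|\theta_t-\theta^\star\|_{\Sigma_{t-1}}\le2\gamma\quad\text{for all }t\le T.$$
Here $\gamma=O(\sqrt{\log T})$. Since $\Sigma_{t-1}\preceq2\Sigma_{t-2}$, this event implies $\|\theta_t-\theta_{t-1}\|_{\Sigma_{t-1}}\le5\gamma$ for $t\ge2$.

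The optimal action for $\theta$ is $\theta/\|\theta\|$, and every sample lies in the annulus. Hence, for $t\ge2$,
$$\frac{\|z_t\|^2}2\le\frac{\|\theta_t\|+\|\theta_{t-1}\|}{2}\,\|z_t\|^2=\langle z_t,\theta_{t-1}-\theta_t\rangle\le5\gamma\|z_t\|_{\Sigma_{t-1}^{-1}}.$$
Using $y\le2\log(1+y)$ on $[0,1]$, we also have
$$\sum_tZ_t\|z_t\|^2_{\Sigma_{t-1}^{-1}}\le2\log\det(\Sigma_T/4)\le4\log(1+T).$$
Apply Cauchy–Schwarz over the queried rounds, and then Jensen's inequality. The first round contributes at most $4$, and the failure event contributes at most $1$. We obtain
$$\mathbb E\sum_tZ_t\|z_t\|^2\le5+20\gamma\sqrt{\log(1+T)\cdot\mathrm{BayesQueries}_T}.$$
By Lemma B.2, the left side is at least $T/(1024R)$. Rearranging proves the theorem for small enough $c$. ∎

### B.5 Dependence on the width and the density

Let $d=H=B=1$, with two actions whose features are $\pm a$. Take a symmetric prior and $\delta\le1/2$, and put $m_\delta=\rho([\delta,2\delta])$. For $\theta\in[\delta,2\delta]$, we have $g(\theta,-\theta)\ge2a\delta$.

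Suppose $\mathrm{BayesRegret}_T\le m_\delta a\delta T$. By Markov's inequality, Lemma B.1 applies to $(\theta,-\theta)$ on at least half the mass of this interval. Since $|2\theta z_t|\le8a\delta$, it follows that
$$\mathrm{BayesQueries}_T\ge\frac{m_\delta}{32a^2\delta^2}.$$

The uniform prior with $a=T^{-\beta}$ and $\delta=1/2$ gives the exponent $2\beta$. So does the fixed MDP $a=1$, with $\delta=T^{-\beta}$ and the fixed density proportional to $1/(|\theta|\log^2(e/|\theta|))$. In that case $m_\delta=\Theta(\log^{-2}T)$.
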